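# A Short Proof of Local Convergence for a Newton-Kurchatov-Type Method in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Argyros and George gave a local convergence theorem for a Newton-Kurchatov-type method applied to non-differentiable equations. It assumes majorant conditions, an equation for the radius, and two suitably placed starting points. We reprove the theorem at full strength, with no auxiliary lemma beyond the Banach lemma, by showing that one step of the method preserves a set of pairs containing the starting pair. The same proof allows the radius equation to be replaced by two weaker inequalities.

**Keywords:** Banach spaces, Divided differences, Invariant set, Local convergence, Newton-Kurchatov-type method

**2010 AMS:** 65J15, 65H10, 49M15.

## 1. Introduction

Let $X,Y$ be Banach spaces and let $H:\Omega\subseteq X\to Y$. The problem is to approximate a solution $x^\star$ of

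$$H(x)=0. \tag{1.1}$$

Newton's method needs the derivative $H'$. When it is unavailable, one may still be able to write $H=F+G$, with $F$ Fréchet differentiable and $G$ merely continuous. The missing derivative of $G$ is then replaced by a divided difference, that is, an operator $[x,y;G]\in L(X,Y)$ with

$$[x,y;G](x-y)=G(x)-G(y). \tag{1.2}$$

Cătinaş [1] used the secant nodes $x_{n-1},x_n$ for this purpose. The symmetric nodes of Kurchatov [2] lead to the method

$$x_{n+1}=x_n-\big(F'(x_n)+[x_{n-1},2x_n-x_{n-1};G]\big)^{-1}H(x_n),\qquad n\ge 0, \tag{1.3}$$

studied in [3–6]. Hernández-Verón and Rubio [5] obtained a local result that does not require $H$ to be differentiable at $x^\star$. Argyros and George [6, Theorem 2.3] refined it with affine invariant conditions on a restricted domain. Theirs is the theorem proved here.

The particular difficulty of (1.3) is that the node $2x_n-x_{n-1}$ can leave a ball containing both iterates. One can avoid this by assuming that a ball of three times the radius lies in $\Omega$, as in [7], but the theorem of [6] makes no such assumption. Its proof, the only one known to us, has two lemmas, a preliminary discussion of this node, separate treatments of the first two steps, and an induction for the remaining ones.

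We observe that the hypothesis on the starting points, written as

$$\|x_0-x^\star\|\le\bar r,\qquad \|x_0-x^\star\|+\|x_0-x_{-1}\|<r,$$

passes from each pair of consecutive iterates to the next. Compared with [6], this has the following advantages.

(a) One implication covers all steps, including the first. The second inequality alone places every point used in a step inside the ball of radius $r$.

(b) All estimates are made at this one radius. This also closes a small gap in [6], which passes between two radii (Remark 2.4).

(c) The additional hypotheses listed before Theorem 2.1 are not needed, and the radius equation can be weakened (Proposition 2.2).

The two operator estimates in our proof are the classical ones for Newton-like methods [8]. They also underlie Lemmas 2.1 and 2.2 of [6], and we prove them in place. The triangle inequality producing the factor $1+2Q$ below appears in [6], which refers to [9] for the treatment of the extra node. Affine normalization [10] and viewing a two-point method as a map on pairs (see, for example, [11]) are standard. Our contribution is the choice of the invariant set and the resulting shorter argument.

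Section 2 gives the conditions and the proof, and Section 3 gives two examples. The open and closed balls with center $x$ and radius $\rho$ are written $B(x,\rho)$ and $\overline B(x,\rho)$.

## 2. Local convergence analysis

We recall the conditions of [6], keeping their numbering. The functions $v_0,v$ (of one variable) and $w_0,w$ (of two) are nonnegative, continuous and nondecreasing in each variable, with $v_0(0)=v(0)=0$. They are understood to be defined wherever they are evaluated. Put

$$\alpha(t)=v_0(t)+w_0(t,\delta+t),\qquad \beta(t)=\int_0^1v(\theta t)\,d\theta+w(t,2t),$$

with $\delta$ as in $(C_3)$.

$(C_1)$ $F$ is continuously Fréchet differentiable on $\Omega$.

$(C_2)$ $G$ is continuous and has a divided difference $[\cdot,\cdot;G]:\Omega\times\Omega\to L(X,Y)$.

$(C_3)$ The points $x^\star,\bar x\in\Omega$ satisfy $H(x^\star)=0$ and $\delta=\|\bar x-x^\star\|>0$, and $M=F'(x^\star)+[x^\star,\bar x;G]$ is invertible.

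$(C_4)$ $\|M^{-1}(F'(x)-F'(x^\star))\|\le v_0(\|x-x^\star\|)$ for $x\in\Omega$.

$(C_5)$ $\|M^{-1}([y,2x-y;G]-[x^\star,\bar x;G])\|\le w_0(\|y-x^\star\|,\|2x-y-\bar x\|)$ for $x,y,2x-y\in\Omega$.

$(C_6)$ The equation $\alpha(t)=1$ has a least positive root, $r_0>0$ does not exceed it, and $p_0:=\alpha(r_0)<1$. Set $\Omega_0=\Omega\cap B(x^\star,r_0)$.

$(C_7)$ $\|M^{-1}(F'(y)-F'(x))\|\le v(\|y-x\|)$ for $x,y\in\Omega_0$.

$(C_8)$ $\|M^{-1}([y,2x-y;G]-[x^\star,x;G])\|\le w(\|y-x^\star\|,\|x-y\|)$ for $x,y,2x-y\in\Omega_0$.

$(C_9)$ For a given $\bar r\ge0$, the number $r$ is the least root in $(0,r_0)$ of

$$\bar r=t\left[1-\frac{2\beta(t)}{1-\alpha(t)-2\beta(t)}\right].$$

$(C_{10})$ $B(x^\star,r)\subseteq\Omega$.

Write $a=\alpha(r)$ and $b=\beta(r)$. We use the Banach lemma in the following form: if $A\in L(X,X)$ and $\|I-A\|\le a<1$, then $A$ is invertible and $\|A^{-1}\|\le 1/(1-a)$.

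Theorem 2.3 of [6] also assumes that $p_0+p<1$, where $p=\beta(r_0)$, that $x_{-1}\ne x_0$, and that a condition $(C_{11})$ concerning uniqueness holds. The next theorem needs none of these, and so contains that result.

**Theorem 2.1.** *Assume $(C_1)$–$(C_{10})$. Let $x_0\in B(x^\star,r)\setminus\{x^\star\}$ with $\|x_0-x^\star\|=\bar r$, and let $x_{-1}\in B(x_0,r-\bar r)$. Then the sequence (1.3) is well defined, lies in $B(x^\star,r)$, and converges to $x^\star$. Moreover,*

$$\|x_{n+1}-x^\star\|\le Q\|x_n-x^\star\|\quad(n\ge0),\qquad\text{where } Q:=\frac{b}{1-a}<\frac12. \tag{2.1}$$

*Proof.* After translating and composing $F$, $G$ and the divided differences with $M^{-1}$, we may assume $x^\star=0$ and $M=I$.

By $(C_9)$, $\bar r=(1-\tau)r$ with $\tau=2b/(1-a-2b)$. Since $0<\bar r<r$, we have $0<\tau<1$, so the numerator and denominator of $\tau$ are positive. Hence $a<1$, $2Q<\tau<1$, and

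$$(1+2Q)\bar r<(1+\tau)(1-\tau)r<r. \tag{2.2}$$

The starting pair $(x_0,x_{-1})$ belongs to

$$K=\{(x,y)\in X\times X:\ \|x\|\le\bar r,\ \ \|x\|+\|x-y\|<r\}.$$

Take any $(x,y)\in K$. The points $x$ and $x\pm(x-y)$, that is, $x$, $2x-y$ and $y$, lie in $B(0,r)\subseteq\Omega_0$. So $A=F'(x)+[y,2x-y;G]$ is defined, and $(C_4)$, $(C_5)$ give

$$\|A-I\|\le\|F'(x)-F'(0)\|+\|[y,2x-y;G]-[0,\bar x;G]\|\le a .$$

By $H(0)=0$ and (1.2),

$$Ax-H(x)=\int_0^1\big(F'(x)-F'(x-\theta x)\big)x\,d\theta+\big([y,2x-y;G]-[0,x;G]\big)x,$$

and this has norm at most $b\|x\|$ by $(C_7)$, $(C_8)$. By the Banach lemma, the next iterate $z=x-A^{-1}H(x)=A^{-1}(Ax-H(x))$ exists, and

$$\|z\|\le Q\|x\|\le\bar r,\qquad \|z\|+\|z-x\|\le(1+2Q)\bar r<r .$$

Thus $(z,x)\in K$. Therefore every pair $(x_n,x_{n-1})$ is defined and belongs to $K$, and (2.1) holds, whence $x_n\to0$. $\square$

The same proof works under a weaker condition on the radius.

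**Proposition 2.2.** *Assume $(C_1)$–$(C_8)$. Let $r\in(0,r_0)$ be any number satisfying $(C_{10})$ and $a+b<1$, and let $x_0,x_{-1},\bar r$ be as in Theorem 2.1. Suppose that either*

*(i) $(1+2Q)\bar r<r$, or*

*(ii) $(1+2Q)\bar r=r$ and $\overline B(x^\star,r)\subseteq\Omega$.*

*Then the conclusions of Theorem 2.1 hold, with $Q<1$ in place of $Q<\frac12$.*

*Proof.* The convergence argument used $(C_9)$ only to obtain $a<1$, $Q<1$ and $(1+2Q)\bar r<r$. This proves case (i). In case (ii), replace "$<r$" by "$\le r$" in the definition of $K$, and use $\overline B(x^\star,r)\subseteq\Omega_0$, which holds because $r<r_0$. The iterates themselves remain in the open ball, since $\|x_n-x^\star\|\le\bar r<r$ for $n\ge0$. $\square$

**Remark 2.3.** Condition $(C_2)$ provides divided differences at coincident points. If they are available only at distinct points, take $x_{-1}\ne x_0$ as in [6], and stop if an iterate equals $x^\star$. Until then the errors decrease strictly by (2.1), so consecutive iterates differ and no coincident points occur.

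**Remark 2.4.** (a) The contraction factor in [6] is $q=p/(1-p_0)$, computed at $r_0$. By monotonicity $Q\le q$, so (2.1) includes the error estimate given there.

(b) The proof in [6] uses the inequality $(1+2q)\bar r<r$. This does not follow from $(C_9)$, which is a condition at $r$ rather than $r_0$; see Example 3.1. Inequality (2.2) is the correct substitute.

(c) Theorem 2.1 uses $(C_9)$ exactly as printed in [6]. The discussion there suggests that the equation $(1+2Q)\bar r=r$ may have been intended, which amounts to the denominator $1-\alpha(t)+2\beta(t)$ in $(C_9)$. Since $a+b\le p_0+p$, Proposition 2.2(ii) proves that variant too, provided the closed ball lies in $\Omega$. Example 3.2 shows that the variant is false without this proviso. Neither example is used in the proofs above.

## 3. Numerical examples

**Example 3.1.** Let $X=Y=\Omega=\mathbb R$ and

$$F(x)=0.99x+\tfrac12x^2,\qquad G(x)=0.01|x|.$$

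Use the ordinary difference quotient, with value $0$ at coincident points. For $x^\star=0$ and $\bar x=1$ we have $M=1$, and we may take $v_0(t)=v(t)=t$ and $w_0=w=0.02$. The choice $r_0=0.4$ gives $p_0=0.42$, $p=0.22$ and $q=11/29$. The equation in $(C_9)$ becomes

$$\bar r=\frac{t(0.9-3t)}{0.94-2t}. \tag{3.1}$$

For $\bar r=3/37$ its roots are $1/10$ and $47/185$, so $r=0.1$ and $Q=7/88$. All the hypotheses of [6] hold; its condition $(C_{11})$, at radius $r$, reads $0.05+0.02<1$. However,

$$(1+2Q)\bar r=\frac{153}{1628}<r<\frac{153}{1073}=(1+2q)\bar r .$$

This confirms Remark 2.4(b).

For any choice of $r_0$, equation (3.1) with $0<\bar r<t$ forces $t<0.3$. It then forces $\bar r<0.12$, because $3t^2-1.14t+0.1128$ is always positive. In contrast, Proposition 2.2(i) with $r_0=0.6$ and $r=0.49$ has $a=0.51$ and $b=0.265$. It admits every $0<\bar r<0.49^2/1.02\approx0.235$.

**Example 3.2.** We show that the inequality in Proposition 2.2(i) is sharp. Let $X=Y=\mathbb R^2$ with the Euclidean norm and standard basis $e_1,e_2$. Take $\Omega=B(0,1)$, $F(x)=x$, $G=0$ and $0<c<\frac12$. Let $P$ be the orthogonal projection onto $\mathbb Re_1$. Define $[s,t;G]=-cP$ when $s\neq0$ and $s-t$ is a nonzero multiple of $e_2$, and $[s,t;G]=0$ otherwise. Then (1.2) holds.

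For $x^\star=0$ and any nonzero $\bar x\in\Omega$ we have $M=I$. Conditions $(C_1)$–$(C_8)$, $(C_{10})$ and $p_0+p<1$ hold with

$$v_0(t)=\max\{0,t-1\},\qquad v=0,\qquad w_0=w=c,\qquad r=1<r_0<2-2c .$$

Here $a=b=c$, so $Q=c/(1-c)$ can be any number in $(0,1)$.

Start from $x_0=\bar re_1$ and $x_{-1}=x_0+he_2$, where $0<\bar r<1$ and $0<h<1-\bar r$. Then

$$x_1=x_0-(I-cP)^{-1}x_0=-Qx_0,\qquad \|2x_1-x_0\|=(1+2Q)\bar r .$$

If $(1+2Q)\bar r\ge r$, the node $2x_1-x_0$ lies outside $\Omega$, and $x_2$ is undefined.
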